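\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\re}{\operatorname{Re}}

\title{Moments of Subsets of Equiangular Tight Frames:\\ the Threshold at Order $\sqrt n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Select each of the $n$ vectors of an equiangular tight frame (ETF) independently with probability $p>0$. Every fixed moment of the subset is known to converge to the MANOVA moment. This note finds how fast the order may grow when the aspect ratio tends to $\gamma_0>0$ and $p+\gamma_0<1$. For every such sequence of ETFs, the expected moments up to order $K$ are uniformly asymptotic to the MANOVA moments if and only if $K=o(\sqrt n)$. For $p=1/2$ we also bound the exponential growth rate of the ratio at order $\tau\sqrt n$ by an explicit function of $\tau$, which vanishes up to a critical value. A family of Singer ETFs attains this bound for every $\tau$, with $\gamma_0=1/q$ for any prime power $q\ge3$.
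\end{abstract}

\section{Moments of growing order}

Let the columns of the $m\times n$ matrix $F$ form a real or complex unit-norm ETF. Put $\gamma=m/n$, $b=\sqrt{\gamma^{-1}-1}$ and $\eps=(n-1)^{-1/2}$. The matrix
\[
U=(F^*F-I)/b
\]
has the following properties:
\begin{itemize}
\item[(i)] $U$ is Hermitian, $U_{ii}=0$, and $|U_{ij}|=\eps$ for $i\ne j$;
\item[(ii)] $Q=\gamma F^*F=\gamma(I+bU)$ is an orthogonal projection, and $UQ=bQ$;
\item[(iii)] $U^2=I+\beta U$, where $\beta=b-1/b$.
\end{itemize}
Let $P$ be diagonal with independent Bernoulli($p$) entries. Let $H$ be the restriction of $QPQ$ to the range of $Q$, and let $\nu$ be its expected spectral distribution. The moments of the subset are
\[
m_k=\frac1n E\tr (PF^*FP)^k=\gamma^{1-k}\int\lambda^k\,d\nu,\qquad k\ge1 .
\]
Throughout we consider a sequence of ETFs and a fixed $p>0$ with
\begin{equation}\label{regime}
n\to\infty,\qquad \gamma\to\gamma_0>0,\qquad p+\gamma_0<1 .
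\end{equation}
The MANOVA law $\nu^M$, taken at the actual ratio $\gamma=m/n$, has density
\begin{equation}\label{manova}
\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi\gamma\lambda(1-\lambda)},\qquad
\lambda_\pm=p+\gamma-2p\gamma\pm2\sigma,\qquad \sigma=\sqrt{p(1-p)\gamma(1-\gamma)},
\end{equation}
on $[\lambda_-,\lambda_+]$, and its remaining mass is at $0$. We study the ratio of $m_k$ to the MANOVA moment,
\[
R_k=\int\lambda^k\,d\nu\Big/\int\lambda^k\,d\nu^M .
\]

The MANOVA limit was conjectured in \cite{HZG}. For fixed $k$, the convergence $R_k\to1$ was proved in \cite{MMP} for real ETFs with $\gamma=1/2$. Haikin and Zamir \cite{HZ} derived a recursion for general $\gamma$ and matched its first ten outputs to the MANOVA moments. Kunisky \cite{Kun} proved the convergence for every fixed $k$, and identified orders $k\gg\log n$ as the missing step toward the largest eigenvalue. Yang \cite{Yang} reached a small power of $n$ for a randomized Walsh projection, with an upper bound that loses a factor $C^k$. We know of no earlier asymptotic formula for ETFs at polynomial orders. The exact range is as follows.

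\begin{theorem}\label{thm1}
Under \eqref{regime}, for any positive integers $K=K_n$,
\[
\max_{1\le k\le K}|R_k-1|\to0\quad\text{if and only if}\quad K/\sqrt n\to0 .
\]
Moreover, there are $c,C>0$, depending only on $(\gamma_0,p)$, such that $R_k\ge e^{ck^2/n}$ for $C\sqrt n\le k\le n$ and all large $n$.
\end{theorem}

Thus no choice of ETFs extends the range. The obstruction common to all of them is the fluctuation of the number of selected vectors. Some ETFs have a much larger obstruction at the same order $\sqrt n$, and it persists when that number is fixed.

To describe it take $p=1/2$, so that $b\to b_0>1$. For $|d|\le1$ and $1\le\zeta\le b$ define
\[
\mathcal I(d)=\tfrac{1+d}2\log(1+d)+\tfrac{1-d}2\log(1-d),\qquad
\lambda(\zeta)=\tfrac12+\sigma(\zeta+\zeta^{-1}).
\]
Note that $\lambda(1)=\lambda_+$ and $\lambda(b)=1$. Put
\[
\Phi(\tau)=\max\Big\{0,\ \max_{1\le\zeta\le b}\Big[\tau\log\frac{\lambda(\zeta)}{\lambda_+}-b\,\mathcal I(\zeta/b)\Big]\Big\}.
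\]
Call $F$ \emph{extremal} if the range of $Q$ contains a vector with exactly $1+b/\eps$ nonzero entries, all of the same modulus. In the language of \cite{FJKM}, the Naimark complement of $F$ contains a regular simplex.

\begin{theorem}\label{thm2}
Assume \eqref{regime} with $p=1/2$. For fixed $\zeta\in(1,b_0)$, and for $k/\sqrt n\to\tau\in(0,\infty)$,
\begin{gather}
n^{-1/2}\log\Pr\{\lambda_{\max}(H)\ge\lambda(\zeta)\}\le-b\,\mathcal I(\zeta/b)+o(1),\label{ldp}\\
-o(1)\le n^{-1/2}\log R_k\le\Phi(\tau)+o(1).\label{growth}
\end{gather}
If the frames are extremal, both upper bounds are equalities. All of this also holds for a uniformly chosen subset of exactly $\lfloor n/2\rfloor$ vectors. Extremal sequences exist with $\gamma_0=1/q$ for every prime power $q\ge3$.
\end{theorem}

The function $\Phi$ vanishes exactly up to
\[
\tau_c=\min_{1<\zeta\le b}\frac{b\,\mathcal I(\zeta/b)}{\log(\lambda(\zeta)/\lambda_+)} .
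\]
For example, $\gamma=1/3$ gives $b=\sqrt2$, $\lambda_+\approx0.9714$ and $\tau_c\approx33.8$. With this limiting ratio, every ETF sequence has $R_k=e^{o(\sqrt n)}$ when $\tau<\tau_c$. The frames of Section~IV have $R_k\ge e^{c\sqrt n}$ as soon as $\tau>\tau_c$. We do not determine the limit of $R_k$ itself for $0<\tau\le\tau_c$, and we do not treat $p+\gamma_0\ge1$.

The proof of Theorem~\ref{thm1} represents the random matrix by creation and annihilation operators, as is done for matrix concentration in \cite{BKNPW}. It uses exponential weights in the manner of Davies \cite{Dav}. The proof of Theorem~\ref{thm2} uses Maurey's sampling argument and the small-net principle of nonlinear large deviations \cite{CD}. The extremal vector plays the role of the Dirac comb for Fourier submatrices \cite{Tro}.

Below, $n$ is large and auxiliary letters are local to their section. Constants do not depend on the frame, and in Section~II they are uniform for $(\gamma,p)$ in compact subsets of $\{\gamma,p>0,\ \gamma+p<1\}$. We write $\bar t=1+t$. By \eqref{manova},
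\begin{equation}\label{edge}
\int e^{t\lambda}d\nu^M\asymp\bar t^{-3/2}e^{t\lambda_+}\quad(t\ge0),\qquad
\int\lambda^kd\nu^M\sim C(\gamma,p)\,k^{-3/2}\lambda_+^k\quad(k\to\infty).
\end{equation}

\section{Recursive computation of exponential moments}

Both directions of Theorem~\ref{thm1} follow from one estimate.

\begin{lemma}\label{laplace}
There is $c>0$ such that $\int e^{t\lambda}d\nu=(1+O(\eps\bar t))\int e^{t\lambda}d\nu^M$ for $0\le t\le c/\eps$.
\end{lemma}

We first set up the operators. Let $d_i=(P_{ii}-p)/\sqrt{p(1-p)}$ and $D=\operatorname{diag}(d_i)$. Then $d_i^2=1+\alpha d_i$, where $\alpha=(1-2p)/\sqrt{p(1-p)}$. On the range of $Q$,
\[
H=\lambda_++\sigma(X-2),\qquad X=\frac{QDQ-\gamma\alpha}{\gamma b}.
\]
Put $\kappa=\alpha+\beta$. Since $\beta=(1-2\gamma)/\sqrt{\gamma(1-\gamma)}$, the condition $p+\gamma<1$ says that $\kappa>0$.

Let $\cH$ be the space of $\mathbb C^n$-valued functions of $d$, with inner product $E[\varphi^*\psi]$. It has the orthonormal basis $e_id_S$, where $d_S=\prod_{j\in S}d_j$. We write $\psi(i,S)$ for the coefficients of $\psi$ and call $|S|$ the degree. Let $\partial_jd_S=d_{S\setminus j}$ if $j\in S$, and $\partial_jd_S=0$ otherwise. Multiplication by $d_j$ is $\partial_j+\partial_j^*+\alpha\partial_j^*\partial_j$. Define
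\[
(A\psi)_i=\partial_i\psi_i,\quad V=UA^*,\quad \Theta=AUA^*,\quad B=\sum_j\partial_j,\quad N=\sum_j\partial_j^*\partial_j,\quad Z=\eps^2\sum_jd_j .
\]
Then $D=A+A^*+\alpha A^*A$ and $Z=\eps^2(B+B^*+\alpha N)$. Let $\cH_0$ be the span of the $e_id_S$ with $i\notin S$. The operator $A^*$ maps $\cH_0$ isometrically onto $\cH_0^\perp$. For $w,w'\in\cH_0$ we have $Dw=A^*w$ and
\begin{equation}\label{basic}
V^*Vw=w+\beta\Theta w,\qquad
\ip{(b+D)w}{Z(b+D)w'}=\gamma^{-1}\ip w{Zw'}+(2b+\alpha)\eps^2\ip w{w'} .
\end{equation}
The first identity follows from (iii). The second holds because $w_i$ and $w_i'$ do not depend on $d_i$.

Let $\mu$ be the operator that multiplies degree $\ell$ by $\mu_\ell=\min\{1,\eps(\ell+1)\}$. The symbol $O_j$ denotes any operator that changes the degree by at most a constant and has norm at most $C\mu_\ell^j$ on degree $\ell$. Since $1\le\mu_{\ell+1}/\mu_\ell\le2$, these classes are closed under adjoints, and
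\[
O_iO_j=O_{i+j},\qquad \|O_j\psi\|\le C\|\mu^j\psi\|,\qquad |\ip\psi{O_2\psi}|\le C\|\mu\psi\|^2 .
\]

All deviations from the MANOVA recursion will be carried by $\Theta$. The next lemma says that, on vectors nearly fixed by $V$, this operator acts like the fluctuation $Z$ of the subset size.

\begin{lemma}\label{cancel}
The operators $\Theta$, $\eps^2B$ and $Z$ are $O_1$. As sesquilinear forms on $\cH_0$,
\[
\Theta-Z=(1-V)^*O_1+O_1(1-V)+O_2 .
\]
\end{lemma}

\begin{proof}
On the degree $\ell$ part of $\cH_0$, the operator $\Theta$ is unitarily equivalent to the direct sum of the principal submatrices of $U$ of size $\ell+1$. Its norm there is at most $\min\{\eps\ell,\|U\|\}$. By Cauchy--Schwarz, $B$ has norm at most $\sqrt{n\ell}$ on degree $\ell\le n$. Also $\eps^2N=O_2$. This proves the first claim.

Let $w,w'\in\cH_0$ have degree $\ell$, and put $Y=A^*w$ and $Y'=A^*w'$. Writing $S+j$ for $S\cup\{j\}$, we have
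\[
\ip{Vw}{\Theta Vw'}=\sum_{|S|=\ell}\ \sum_{i,j\notin S}\ \sum_{a\in S+j}\ \sum_{a'\in S+i}
\overline{Y(a,S+j)}\,U_{ai}U_{ij}U_{ja'}\,Y'(a',S+i).
\]
First take $a,a'\in S$. The sum over $i,j$ is a bilinear form in $U$. Its modulus is at most $\eps^2\|U\|\,y(a,S)\,y'(a',S)$, where $y(a,S)^2=\sum_{j\notin S}|Y(a,S+j)|^2$ and $y'$ is defined likewise. Since $\sum_S\sum_{a\in S}y(a,S)^2=\ell\|w\|^2$, these terms total at most $\eps^2\ell^2\|U\|\|w\|\|w'\|$.

For the other terms use $U_{ji}U_{ij}=\eps^2$ for $i\neq j$. Those with $a=j$ and $a'\in S$ sum to $\eps^2\ip w{(VB-\Theta)w'}$, where $\Theta$ removes the term $i=j$. Those with $a\in S$ and $a'=i$ give the adjoint form. Those with $a=j$ and $a'=i$ give $\eps^2\ip w{Uw'}$. Therefore, on $\cH_0$,
\[
V^*\Theta V=\eps^2(VB+B^*V^*)+O_2 .
\]
For $\eps\ell\ge1$ this uses only that both displayed operators are bounded.

Next, $\Theta-V^*\Theta V=(1-V)^*\Theta+V^*\Theta(1-V)$. By \eqref{basic}, $V^*w-w=V^*(1-V)w+\beta\Theta w$, so $\eps^2VB=\eps^2B+(1-V)^*O_1+O_2$ as forms on $\cH_0$. Adding the adjoint identity finishes the proof.
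\end{proof}

\begin{proof}[Proof of Lemma~\ref{laplace}]
We study the self-adjoint operator $L=2-X+\kappa Z$ on $Q\cH$.

\emph{Step 1: a sum of squares.} Write $\psi\in Q\cH$ as $v+A^*w$ with $v,w\in\cH_0$. Then $\ip\psi{D\psi}=2\re\ip vw+\alpha\|w\|^2$, and expanding gives
\[
\gamma b\ip\psi{(2-X)\psi}=b^{-1}\|v-bw\|^2+\kappa(\gamma\|\psi\|^2-\|w\|^2).
\]
By (ii), $v-bVw=\psi-\gamma^{-1}QA^*w$. Hence $\gamma\|v-bVw\|^2=\gamma\|\psi\|^2-\|w\|^2+b\ip w{\Theta w}$, and
\[
\ip\psi{(2-X)\psi}=\|\Gamma\psi\|^2-\frac\kappa\gamma\ip w{\Theta w},\qquad
\Gamma\psi=\Big(\frac{v-bw}{b\sqrt\gamma},\ \sqrt{\frac\kappa b}\,(v-bVw)\Big).
\]
Both $\psi-(b+D)w=v-bw$ and $(1-V)w$ are linear combinations of the components of $\Gamma\psi$. So \eqref{basic} and Lemma~\ref{cancel} give $\ip\psi{Z\psi}-\gamma^{-1}\ip w{\Theta w}=O(\|\Gamma\psi\|\|\mu\psi\|+\|\mu\psi\|^2)$. It follows that
\begin{equation}\label{coercive}
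\ip\psi{L\psi}\ge\tfrac12\|\Gamma\psi\|^2-C\|\mu\psi\|^2 .
\end{equation}

\emph{Step 2: the recursion.} Fix a deterministic unit vector $u$ in the range of $Q$. Put $y_0=\psi_0=u$, $y_{-1}=y_{-2}=0$, and for $\ell\ge0$,
\[
y_{\ell+1}=Vy_\ell-A^*\Theta y_\ell,\qquad \psi_{\ell+1}=\gamma^{-1/2}QA^*y_\ell .
\]
Here $y_{\ell+1}$ is the projection of $Vy_\ell$ onto $\cH_0$, and $y_\ell$ and $\psi_\ell$ have pure degree $\ell$. We have
\[
\|y_{\ell+1}\|^2=\|y_\ell\|^2+\beta\ip{y_\ell}{\Theta y_\ell}-\|\Theta y_\ell\|^2,\qquad
\|\psi_{\ell+1}\|^2=\|y_\ell\|^2+b\ip{y_\ell}{\Theta y_\ell},
\]
and consequently
\begin{equation}\label{norms}
\|y_\ell\|^2\le e^{C\ell\mu_\ell},\qquad \big|\|\psi_\ell\|^2-1\big|\le C\ell\mu_\ell e^{C\ell\mu_\ell}.
\end{equation}
For $\ell\ge1$, apply $QD$ to $\psi_\ell=\sqrt\gamma\,(A^*y_{\ell-1}+by_\ell+bA^*\Theta y_{\ell-1})$ and use $QU=bQ$. Together with $QDu=\sqrt\gamma\,\psi_1$, this gives, for all $\ell\ge0$,
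\begin{equation}\label{recursion}
X\psi_\ell=\sum_jJ_{j\ell}\psi_j+\gamma^{-1/2}Q\big(DA^*\Theta y_{\ell-1}-b^{-1}A^*\Theta y_{\ell-2}\big).
\end{equation}
The matrix $J$, indexed by $0,1,2,\dots$, is symmetric and tridiagonal. Its entries are $J_{00}=-\alpha/b$, $J_{01}=(1-\gamma)^{-1/2}$, and $J_{\ell\ell}=0$, $J_{\ell,\ell+1}=1$ for $\ell\ge1$.

Substitution shows that for small $\rho$ the $(\ell,0)$ entry of $(\rho+\rho^{-1}-J)^{-1}$ is $a_\ell\rho^{\ell+1}/\Delta(\rho)$. Here $a_0=1$, $a_\ell=J_{01}$ for $\ell\ge1$, and
\[
\Delta(\rho)=(1-\rho/\rho_+)(1-\rho/\rho_-),\qquad \rho_+=b\sqrt{\tfrac{1-p}p}>1,\qquad \rho_-=-b\sqrt{\tfrac p{1-p}} .
\]
Under $\lambda=\lambda_++\sigma(\rho+\rho^{-1}-2)$, the points $\rho_+$ and $\rho_-$ go to $1$ and $0$. Stieltjes inversion now shows that the spectral measure of $\lambda_++\sigma(J-2)$ at $e_0$ is $\nu^M$.

\emph{Step 3: the coefficients.} Let $g(t)=e^{t(J-2)}e_0$. Put $\theta=\log(1+\ell/(2\bar t))$ and $G_\ell=e^{-\ell\theta/4}$. We claim that
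\begin{equation}\label{heat}
|g_\ell|\le C\bar t^{-1}G_\ell\quad(\ell\ge0),\qquad |g_{\ell+1}-g_\ell|\le C\bar t^{-3/2}G_\ell\quad(\ell\ge1).
\end{equation}
Indeed,
\[
g_\ell=\frac{a_\ell}{2\pi i}\oint e^{t(\rho+1/\rho-2)}\rho^\ell\,\frac{1-\rho^2}{\Delta(\rho)}\,\frac{d\rho}\rho .
\]
Integrate over the right half of $|\rho|=e^{-\theta}$ and the left half of $|\rho|=\min\{e^{-\theta},|\rho_-|/2\}$, joined along the imaginary axis. On this contour $|\Delta|\ge c$. The part with $\re\rho\le0$ contributes $O(e^{-2t-\ell\theta})$. On the rest, $\rho=e^{-\theta+i\phi}$ and
\[
|1-\rho|\le\theta+|\phi|,\qquad \re(\rho+1/\rho-2)\le2\cosh\theta-2-c\phi^2 .
\]
Both $t(2\cosh\theta-2)$ and $\bar t\theta^2$ are at most $\ell\theta/2$. This proves the first bound. Taking a difference inserts another factor $1-\rho$, which proves the second.

We have $\sum_\ell(\ell+1)^jG_\ell\le C_j\bar t^{(j+1)/2}$. For $t\le c/\eps$, concavity gives $\theta\ge\min\{1,\eps\ell\}\log(1+1/(4c))$. So for any given $C$, a small enough $c$ ensures
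\begin{equation}\label{absorb}
G_\ell\,e^{C\ell\mu_\ell}\le G_\ell^{1/2}.
\end{equation}

\emph{Step 4: the residual.} Put $\Psi=\sum g_\ell\psi_\ell$, $y=\sum g_{\ell+1}y_\ell$ and $\tilde y=\sum g_{\ell+2}y_\ell$, with sums over $\ell\ge0$. Then
\begin{align*}
\Psi&=\sqrt\gamma\,(b+D)y+g_0u-b\sqrt\gamma\,(1-V)y,\\
(1-V)y&=g_1u+\sum_{\ell\ge1}(g_{\ell+1}-g_\ell)y_\ell-A^*\Theta y .
\end{align*}
Let $\mathcal R=d\Psi/dt+L\Psi$. For $\psi=v+A^*w\in Q\cH$, the recursion \eqref{recursion} gives
\[
\ip\psi{\mathcal R}=\kappa\ip\psi{Z\Psi}-\gamma^{-1/2}\big[\kappa\ip w{\Theta y}+\ip{v-bw}{\Theta y}+b^{-1}\ip w{\Theta(y-\tilde y)}\big].
\]
By \eqref{basic}, the leading terms combine to $\kappa\gamma^{-1/2}\ip w{(Z-\Theta)y}$. Lemma~\ref{cancel} therefore yields
\begin{equation}\label{residual}
\ip\psi{\mathcal R}=\ip{\Gamma\psi}{O_1y}+\big\langle\psi,\ O_2y+O_1(1-V)y+O_1(y-\tilde y)+g_0O_1u\big\rangle .
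\end{equation}

\emph{Step 5: a weighted energy estimate.} Fix $t_1\le c/\eps$. For $0\le t\le t_1$ let $W=\exp(C_1(t_1-t)\mu^2)$, where $3C_1c\le1$. This operator preserves $Q\cH$. On degree $\ell$ we have $\log W\le(\ell+1)\mu_\ell$, and $\log W$ changes by at most $\mu_\ell$ from degree $\ell$ to degree $\ell+1$. Hence conjugation by $W^{\pm1}$ preserves each class $O_j$, and
\[
W^{-1}\Gamma W=\Gamma+O_1,\qquad \tfrac12(WLW^{-1}+W^{-1}LW)=L+O_2 .
\]
The second identity holds because each block of $L$ is multiplied by the hyperbolic cosine of an increment of $\log W$. None of these constants depends on $C_1$.

Let $\varphi=W(e^{-tL}u-\Psi)$, so that $\varphi(0)=0$. By \eqref{norms}, \eqref{heat} and \eqref{absorb},
\[
\|\mu Wy\|\le C\eps\bar t^{-1/4},\qquad \|\mu^2Wy\|\le C\eps^2\bar t^{1/4}\le C\eps\bar t^{-3/4},
\]
and $\|\mu W(1-V)y\|$, $\|\mu W(y-\tilde y)\|$ and $\|g_0\mu Wu\|$ are at most $C\eps\bar t^{-3/4}$. Use \eqref{coercive}, and use \eqref{residual} with $\psi=W\varphi$. We get
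\[
\frac12\frac d{dt}\|\varphi\|^2\le-(C_1-C)\|\mu\varphi\|^2-\tfrac12\|\Gamma\varphi\|^2+C\eps\bar t^{-1/4}\|\Gamma\varphi\|+C\eps\bar t^{-3/4}\|\varphi\| .
\]
Choose $C_1\ge C$, and then choose $c$. The right side is at most $C\eps^2\bar t^{-1/2}+C\eps\bar t^{-3/4}\|\varphi\|$. Integration gives $\sup_{t\le t_1}\|\varphi\|\le C\eps\bar t_1^{\,1/4}$.

At $t=t_1$ we have $W=1$. Also $\|g\|^2\asymp\bar t_1^{-3/2}$ by \eqref{edge}, and $\|\Psi\|^2=\|g\|^2+O(\eps\bar t_1^{-1/2})$ by \eqref{norms}, \eqref{heat} and \eqref{absorb}. Thus
\begin{equation}\label{semigroup}
\|e^{-t_1L}u\|^2=(1+O(\eps\bar t_1))\,\|g(t_1)\|^2 .
\end{equation}

\emph{Step 6: removing $Z$.} Put $t_1=\sigma t/2$, and average \eqref{semigroup} over an orthonormal basis of the range of $Q$. Tilting by $e^{-\sigma\kappa tZ}$ turns the entries of $P$ into independent Bernoulli($p'$) variables, with $p'=p+O(\eps^2t)$. Showing the selection probability as a subscript, we obtain
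\[
E[e^{-\sigma\kappa tZ}]\int e^{t\lambda}d\nu_{p'}=(1+O(\eps\bar t))\int e^{t\lambda}d\nu^M_p .
\]
The first factor is $1+O(\eps^2t^2)$. By Duhamel's formula for $\lambda_++\sigma(J-2)$ and by \eqref{edge}, the $p$-derivative of the last integral has modulus at most
\[
Ce^{t\lambda_+}\int_0^t(1+s)^{-3/4}(1+t-s)^{-3/4}ds\le C\bar t\int e^{t\lambda}d\nu_p^M .
\]
So replacing $p$ by $p'$ on the right costs a factor $1+O(\eps^2\bar t^2)$. The map $p\mapsto p'$ is continuous and close to the identity, so it reaches every required value of $p'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
\emph{Sufficiency.} For fixed $k$, \eqref{recursion} gives $X^ku=\sum_\ell(J^k)_{\ell0}\psi_\ell+O_k(\eps)$, so $R_k\to1$. For $z=\lambda/\lambda_+-1\ge-1$ we have
\[
0\le e^{kz}-(1+z)^k\le kz^2e^{kz}\le\frac Ck\,(e^{kz/2}+e^{2kz}).
\]
Integrate against $\nu$ and $\nu^M$. Lemma~\ref{laplace} and \eqref{edge} give $R_k=1+O(\eps k+1/k)$ for $k\le c/\eps$. The two statements together prove sufficiency.

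\emph{Mass beyond the edge.} Let $\nu_{[j]}$ be the expected spectral distribution of $H$ given $\tr P=j$, with $j/n$ near $p$. Adding a vector increases $H$, so $\nu_{[j]}$ is stochastically increasing in $j$. For any sufficiently small constant $c_0$ and $t=c_0/\eps$, we claim that
\begin{equation}\label{slice}
\int e^{t\lambda}d\nu_{[j]}\asymp\eps^{3/2}e^{t\lambda_+(j/n)},
\end{equation}
where $\lambda_+(\cdot)$ shows the dependence on the selection probability.

The upper bound follows from Lemma~\ref{laplace} at probability $j/n$, where $\Pr\{\tr P\ge j\}\ge1/3$. For the lower bound take $p_1=j/n-C_2\eps$. The indicator of $\{\tr P>j\}$ is at most $e^{-C_2}e^{\eps(\tr P-np_1)}$. The last exponential has bounded mean and tilts $p_1$ by $O(\eps)$. By Lemma~\ref{laplace}, this event therefore carries at most a fraction $Ce^{-C_2}$ of $\int e^{t\lambda}d\nu_{p_1}$. For large $C_2$, monotonicity gives $\int e^{t\lambda}d\nu_{[j]}\ge\frac12\int e^{t\lambda}d\nu_{p_1}$, which proves \eqref{slice}.

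Apply \eqref{slice} at $t/2$, $t$ and $2t$. The region $t|\lambda-\lambda_+(j/n)|>y$ carries at most a fraction $Ce^{-y/2}$ of the integral at $t$. Hence
\begin{equation}\label{near}
\nu_{[j]}\{\lambda\ge\lambda_+(j/n)-C\eps\}\ge c\,\eps^{3/2}.
\end{equation}
Now $\lambda_+'(p)=\gamma b\kappa>0$. For $0\le y\le c/\eps$, Stirling's formula gives $\Pr\{\tr P\ge np+C(1+y)\sqrt n\}\ge c'e^{-C'y^2}$. With monotonicity, this yields
\begin{equation}\label{tail}
\nu\{\lambda\ge\lambda_++y\eps\}\ge c\,\eps^{3/2}e^{-Cy^2},\qquad 0\le y\le c/\eps .
\end{equation}
Thus $R_k\ge c(k\eps)^{3/2}(1+y\eps)^ke^{-Cy^2}$. Taking $y$ to be a small multiple of $k\eps$ proves the last claim of the theorem.

\emph{Necessity.} Suppose that $\max_{k\le K}|R_k-1|\to0$ and $K\ge2\delta\sqrt n$ along a subsequence, with $\delta>0$. Let $k_0=\lfloor\delta\sqrt n\rfloor$. Draw $\lambda$ from the law proportional to $\lambda^{k_0}d\nu$, and put $Y=\sqrt n\log(\lambda/\lambda_+)$. By \eqref{edge},
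\[
Ee^{sY}-(1+s/\delta)^{-3/2}\to0
\]
uniformly for $s\in n^{-1/2}\mathbb Z$ with $|s|\le\delta/2$. By convexity the same limit holds for every $|s|<\delta/2$. Convergence of moment generating functions near $0$ implies convergence in law. So $Y$ converges to the negative of a Gamma variable. But \eqref{tail} with $y=1$ gives $\liminf\Pr\{Y\ge1/2\}>0$, a contradiction.
\end{proof}

\section{Computation of the growth exponent}

Now $p=1/2$, so $d_i=\pm1$, $\alpha=0$ and $\|U\|=b$. Put $M=UD$. Write $\|y\|_r$ for the $\ell^r$ norm of a vector and $y\circ z$ for the entrywise product. Write $\|y\|_{(s)}$ for the Euclidean norm of the $s$ entries of $y$ that are largest in modulus.

We use two standard inequalities for uniform signs \cite[Chs.~7 and 15]{BLM}. For $q\ge2$ and nonempty $\mathcal A\subset\{\pm1\}^n$,
\begin{gather}
\|f-Ef\|_{L^q}\le C\sqrt q\,\Big\|\Big(\sum_j|\partial_jf|^2\Big)^{1/2}\Big\|_{L^q},\label{sobolev}\\
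\Pr(\mathcal A)\,\Pr\{\operatorname{dist}(d,\operatorname{conv}\mathcal A)>y\}\le e^{-y^2/16}.\label{talagrand}
\end{gather}
The second is Talagrand's inequality. By the \emph{sparse net} we mean a union of $\frac12$-nets of the unit spheres of all $s$-dimensional coordinate subspaces. It can be chosen with at most $(25n)^s$ points.

The first lemma shows that a spread-out vector stays spread out under $M$.

\begin{lemma}\label{spread}
Fix an integer $t\ge0$. Let $\sqrt n\le s\le n$ and $q\ge s\log n$, and let $a$ be deterministic with $\|a\|_2\le1$. With probability at least $1-e^{-q}$,
\[
\|M^ta\|_{(s)}\le C_t(\eps q)^t(\sqrt s\,\|a\|_\infty+\eps).
\]
\end{lemma}

\begin{proof}
Let $M_j$ be $M$ with $d_j$ flipped. Telescoping gives
\[
\partial_j(M^ta)=\sum_{t'<t}(M_j^{t'}a)_j\,M^{t-1-t'}Ue_j .
\]
By induction, $|(M_j^ta)_j|\le C\sum_{t'\le t}|(M^{t'}a)_j|$. Each matrix $M^{t'}U$ is Hermitian, so for deterministic $h$,
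\begin{equation}\label{gradient}
|\partial_j(h^*M^ta)|\le C\sum_{t',t''<t}|(M^{t'}Uh)_j|\,|(M^{t''}a)_j| .
\end{equation}

We first show by induction on $t\ge1$ that
\begin{equation}\label{sup}
\big\|\,\|M^ta\|_\infty\big\|_{L^q}\le C\eps\sqrt q\qquad\text{for all } q\ge\log n .
\end{equation}
We may take $q$ even. Put $y=M^{t-1}a$, $f=(My)_i$ and $g=f^{q/2-1}$. The product rule gives
\[
fg=\sum_jU_{ij}\partial_j^*(y_jg)+\sum_jU_{ij}(M_j^{t-1}a)_j\,\partial_jg+\sum_jU_{ij}(\partial_jy_j)\,g .
\]
All degrees are at most $tq$. Each coefficient of the first sum has at most $tq$ terms, so that sum has $L^2$ norm at most $C\eps\sqrt q\,\|g\|_{L^2}$. The second sum obeys the same bound, since $\sum_j|(M_j^{t-1}a)_j|^2\le C$ and $\sum_j\|\partial_jg\|_{L^2}^2\le tq\|g\|^2_{L^2}$. By \eqref{gradient} and $U_{jj}=0$, the third sum has modulus at most
\[
C|g|\max_{j}\ \max_{1\le t'<t-1}|(M^{t'}Ue_j)_j| ,
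\]
where an empty maximum is zero. By induction and $n^{1/q}\le e$, the maximum has $L^q$ norm at most $C\eps\sqrt q$. H\"older's inequality gives $\|f\|_{L^q}^{q/2}\le C\eps\sqrt q\,\|f\|_{L^q}^{q/2-1}$. Taking the maximum over $i$ proves \eqref{sup}.

Now let $t\ge1$ and let $h$ be an $s$-sparse unit vector. Then $\|Uh\|_\infty\le\eps\sqrt s$. For any vectors $y,z$ we have $\|y\circ z\|_2\le\|y\|_{(s)}(\|z\|_\infty+\|z\|_2/\sqrt s)$. So \eqref{sobolev}, \eqref{gradient} and \eqref{sup} give
\[
\|h^*M^ta-Eh^*M^ta\|_{L^q}\le C\eps q\max_{t'<t}\big\|\,\|M^{t'}a\|_{(s)}\big\|_{L^{2q}} .
\]
The mean is $O(\eps)$. To see this, define $y_\ell$ as in Step~2 with $y_0=a$. Then $My_\ell=y_{\ell+1}+A^*\Theta y_\ell$, so $M^ta=y_t+O(\eps)$ in $\cH$, and $Ey_t=0$.

The sparse net has at most $e^{Cq}$ points, so maximizing over $h$ costs only a constant in $L^q$. Induction on $t$ proves the asserted bound in $L^q$. Markov's inequality completes the proof.
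\end{proof}

The second lemma treats sparse vectors and contains the sharp constant.

\begin{lemma}\label{sparse}
Fix $\zeta\in(1,b_0)$, $C_0\ge1$ and an integer $\ell\ge1$, and let $s=\lceil C_0\sqrt n\rceil$. Outside an event of probability at most $\exp(-(b\,\mathcal I(\zeta/b)-o(1))\sqrt n)$, every $s$-sparse $h$ satisfies
\[
\|M^tUh\|_{(s)}\le C'\zeta^t\|h\|_2,\qquad 0\le t\le\ell .
\]
The constant $C'$ does not depend on $\ell$.
\end{lemma}

\begin{proof}
\emph{Choice of norm.} Put $d_*=\zeta/b$ and $\eta=d_*\mathcal I'(d_*)/\mathcal I(d_*)$. Since $\mathcal I(d)=\sum_{j\ge1}d^{2j}/(2j(2j-1))$, we have $\eta>2$, and $\log\mathcal I$ is convex in $\log|d|$. Hence $\mathcal I(d)\ge\mathcal I(d_*)|d/d_*|^\eta$ for $|d|\le1$. Define $r\in(2,4)$ by $2/r+1/\eta=1$, let $r'$ be its conjugate exponent, and put $B_*=d_*(b/\eps)^{1/\eta}$.

For $g\in\mathbb R^n$, the identity $\log\cosh y=\max_{|d|\le1}(dy-\mathcal I(d))$ and H\"older's inequality give
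\[
\log Ee^{\sum d_ig_i}\le\max_{\xi\ge0}\big(\xi\|g\|_{r/2}-\mathcal I(d_*)(\xi/d_*)^\eta\big).
\]
Scale $g$ so that the maximum is at $\xi=B_*$. Markov's inequality then yields
\begin{equation}\label{chernoff}
\Pr\Big\{\sum_id_ig_i>B_*\|g\|_{r/2}\Big\}\le e^{-b\,\mathcal I(d_*)/\eps}.
\end{equation}
The Riesz--Thorin theorem, applied to $\|U\|_{2\to2}=b$ and $\|U\|_{1\to\infty}=\eps$, gives
\begin{equation}\label{riesz}
\|U\|_{r'\to r}\le b^{2/r}\eps^{1/\eta}=\zeta/B_* .
\end{equation}

\emph{A small net.} If $\|h\|_1\le n^{0.27}$, then $Uh$ is a convex combination of the $4n$ vectors $\pm2n^{0.27}Ue_j$ and $\pm2in^{0.27}Ue_j$. Average $\lceil n^{1/4}\rceil$ independent samples from this combination. By Hoeffding's inequality, some outcome $[h]$ satisfies $\|Uh-[h]\|_\infty\le n^{-1/3}$. Fix such a choice for each $h$. All choices lie in a deterministic set $\mathcal N$ with $\log|\mathcal N|\le n^{1/3}$.

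\emph{Splitting the orbit.} Let $\Lambda_{-1}=\log n$, $\Lambda_t=\Lambda_{t-1}^{4\ell}$ and $\theta_t=n^{-1/4}/\Lambda_t$. At the cost of a factor $2$, it suffices to treat $h_0$ in the sparse net. For $0\le t\le\ell$, let $a_t$ be $[h_t]$ with all entries of modulus below $\theta_t$ set to zero, and put
\[
w_t=Uh_t-a_t,\qquad h_{t+1}=Da_t .
\]
Then $\|w_t\|_\infty\le2\theta_t$, and $|a_t|\le(1+o(1))|Uh_t|$ entrywise. By induction, $a_t$ and $w_t$ have bounded Euclidean norms, and $a_t$ has at most $C\sqrt n\Lambda_t^2$ nonzero entries. So $\|h_{t+1}\|_1\le n^{1/4+o(1)}$, and the construction is well defined. We have
\[
M^tUh_0=a_t+\sum_{j\le t}M^{t-j}w_j .
\]

The vector $w_j$ is determined by $h_j$, which lies in a deterministic set of size at most $\exp(C\sqrt n\Lambda_{j-1}^2)$. Apply Lemma~\ref{spread} with $q=\sqrt n\Lambda_{j-1}^3$ to every possible $w_j$. Outside an event of probability $e^{-\sqrt n\log n}$,
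\[
\|M^{t-j}w_j\|_{(s)}\le C\Lambda_{j-1}^{3\ell}(\Lambda_j^{-1}+\eps)=o(1)\qquad(j\le t\le\ell).
\]

\emph{The sparse part.} By \eqref{chernoff} and a union bound, outside an event of the stated probability we have $\re z^*Da\le B_*\|z\circ a\|_{r/2}$ for all $z\in\mathcal N$ and all truncations $a$ of elements of $\mathcal N$ at the levels $\theta_t$.

Put $\omega=n^{1/(4\eta)}$. If $a_{t+1}\neq0$, duality gives a vector $h$ supported in the support of $a_{t+1}$ with
\[
\|h\|_{r'}=\omega,\qquad h^*Ma_t\ge(1-o(1))\,\omega\|a_{t+1}\|_r .
\]
By H\"older's inequality on the supports, $\|h\|_1$, $\|a_t\|_1$ and $B_*\|a_t\|_{r/2}$ are all at most $n^{1/4+o(1)}$. Take $z=[h]$ and use \eqref{riesz}:
\[
h^*Ma_t=(Uh)^*Da_t\le B_*\|Uh\|_r\|a_t\|_r+n^{-1/3}\big(\|a_t\|_1+B_*\|a_t\|_{r/2}\big)\le\zeta\omega\|a_t\|_r+o(1).
\]
Initially $\omega\|a_0\|_r\le2\omega b^{2/r}\eps^{1/\eta}s^{1/(2\eta)}$, which is bounded independently of $\ell$. So $\omega\|a_t\|_r\le C'\zeta^t$ for large $n$. Finally $\|a_t\|_{(s)}\le s^{1/(2\eta)}\|a_t\|_r\le2C_0\,\omega\|a_t\|_r$.
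\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
By (ii), $(M+M^{-1})Q=(U+1/b)DQ=XQ$ and $QMQ=(1-\gamma)XQ$. The resulting three-term recursion gives $QM^\ell Q=f_\ell(X)Q$, where
\[
f_\ell(z+z^{-1})=(1-2\gamma)\sum_{j=0}^\ell z^{\ell-2j}+\gamma(z^\ell+z^{-\ell}).
\]
The polynomial $f_\ell$ has the parity of $\ell$, and $|f_\ell|\le\ell+1$ on $[-2,2]$. For $z\ge1$ it satisfies $z^\ell/2\le f_\ell(z+1/z)\le(\ell+1)z^\ell$.

\emph{Upper bound.} Fix $1<\zeta_1<\zeta$ and write $\zeta+1/\zeta=2+3\delta$. By Lemma~\ref{laplace} and Markov's inequality, $\mathcal A=\{\lambda_{\max}(X)\le2+\delta\}$ has probability tending to $1$. By \eqref{talagrand}, outside an event of probability $2e^{-b\sqrt n}$ there is $d'\in\operatorname{conv}\mathcal A$ with $\|d-d'\|_2^2\le16b\sqrt n$. This exception is negligible because $\mathcal I\le\log2<1$.

Suppose that $\lambda_{\max}(X)\ge2+3\delta$, with unit eigenvector $v$. Put $\delta'=\gamma b\delta$. Then $\sum_i(d_i-d_i')|v_i|^2\ge2\delta'$. Let $h$ be the restriction of $v$ to $\{i:|d_i-d_i'|>\delta'\}$. This set has at most $C_0\sqrt n$ elements for a constant $C_0$, and $v^*Qh=\|h\|_2^2\ge\delta'/2$. So for even $\ell\ge2$,
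\[
h^*QM^\ell Qh\ge\delta'^2\zeta^\ell/8-(\ell+1).
\]
On the other hand, $M^tQh=\gamma(M^{t-1}UDh+bM^tUh)$. On the good event of Lemma~\ref{sparse} for $\zeta_1$, this gives $\|M^tQh\|_{(s)}\le C'\zeta_1^t$ for $1\le t\le\ell$. Since $QM=\gamma(b^2M+bD)$ by (iii), we get $|h^*QM^\ell Qh|\le C''\zeta_1^\ell$, with $C''$ independent of $\ell$. For a large fixed $\ell$ the two bounds contradict each other. Letting $\zeta_1\uparrow\zeta$ proves \eqref{ldp}.

\emph{Lower bound.} Let $u$ be the unit vector in the definition of an extremal frame, with support $T$. Fix $\zeta<\zeta_1<b_0$. Condition on $|T|^{-1}\sum_{i\in T}d_i=\bar d$, where $\bar d$ is an attainable value with $\bar d=\zeta_1/b+o(1)$. By Stirling's formula, this event has probability $\exp(-(b\,\mathcal I(\zeta_1/b)+o(1))\sqrt n)$.

Since $Uu=bu$, we have $Mu=b\bar d\,u+w$, where $w=U(D-\bar d)u$. Each $w_i$ is a centered sum under sampling without replacement, with coefficients of modulus at most $\eps/\sqrt{|T|}$. Hoeffding's inequality, which also holds without replacement \cite{Hoe}, gives $\|w\|_\infty\le n^{-1/3}$ with conditional probability at least $1/2$.

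There are at most $2^{|T|}$ such vectors $w$. Apply Lemma~\ref{spread} to each of them under the unconditioned law, with $s=|T|$ and $q=\sqrt n\log^2n$. For fixed $\ell$, outside an event of probability $e^{-\sqrt n\log n}$,
\[
u^*f_\ell(X)u=(b\bar d)^\ell+\sum_{j<\ell}(b\bar d)^{\ell-1-j}\,u^*M^jw=\zeta_1^\ell+o(1).
\]
If $\ell$ is odd and $\lambda_{\max}(X)\le\zeta+1/\zeta$, the left side is at most $(\ell+1)\zeta^\ell$. This is impossible for large $\ell$. Letting $\zeta_1\downarrow\zeta$ gives equality in \eqref{ldp}.

\emph{Fixed size.} The event $\tr P=\lfloor n/2\rfloor$ has probability at least $c/\sqrt n$. This remains true given any signs on $T$, because $|T|=O(\sqrt n)$. So both bounds survive conditioning on the size.

\emph{Moments.} We have $\lambda_{\max}^k\le\tr H^k\le n\lambda_{\max}^k$, where $\lambda_{\max}=\lambda_{\max}(H)$. By \eqref{edge},
\[
\log R_k=\log E(\lambda_{\max}/\lambda_+)^k+O(\log n).
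\]
The left inequality in \eqref{growth} follows from \eqref{tail}, or from \eqref{near} for fixed size. For a partition $1<\zeta_1<\dots<\zeta_j<\zeta_{j+1}=b$,
\[
E\lambda_{\max}^k\le\lambda(\zeta_1)^k+\sum_{i\le j}\lambda(\zeta_{i+1})^k\Pr\{\lambda_{\max}\ge\lambda(\zeta_i)\}.
\]
Applying \eqref{ldp} and refining the partition gives the right inequality. For extremal frames, equality follows from $E\lambda_{\max}^k\ge\lambda(\zeta)^k\Pr\{\lambda_{\max}\ge\lambda(\zeta)\}$. The next section supplies the extremal sequences.
\end{proof}

\section{Frames that attain the exponent}

The frames are classical, and their simplices were found in \cite{FJKM}; see also \cite{FS}. We recall the short verification.

Let $q\ge3$ be a prime power, let $j\ge2$, and put $G=\mathbb F_{q^{2j}}^*/\mathbb F_q^*$. Choose an $\mathbb F_q$-hyperplane of $\mathbb F_{q^{2j}}$ that contains the subfield $\mathbb F_{q^j}$. The image $\mathcal D\subset G$ of its nonzero elements is a Singer difference set. Hence the matrix $F=(\chi(g)/\sqrt m)$, with rows indexed by $g\in\mathcal D$ and columns by the characters $\chi$ of $G$, is an ETF \cite[Sec.~2.2]{FS}. Its parameters are
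\[
n=\frac{q^{2j}-1}{q-1},\qquad m=\frac{q^{2j-1}-1}{q-1},\qquad \frac b\eps=\sqrt{\frac{(n-m)(n-1)}m}=q^j .
\]
The set $\mathcal D$ contains the subgroup $G_0=\mathbb F_{q^j}^*/\mathbb F_q^*$. The vector $F^*1_{G_0}$ lies in the range of $Q$. It equals a nonzero constant on the characters that are trivial on $G_0$, and it vanishes elsewhere. There are $n/|G_0|=q^j+1=1+b/\eps$ such characters. So $F$ is extremal, and $\gamma\to1/q$ as $j\to\infty$.

\end{document}
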